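\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries The Beurling-Kato and Stein Theorems\\ for Nonlinear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Brezis showed in 1971 that the velocity of the gradient flow of a convex
function on a Hilbert space obeys a $1/t$ estimate. For linear semigroups
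this estimate means analyticity. It was characterized by Beurling and Kato,
and Stein proved that it passes from $L^2$ to $L^p$. We obtain nonlinear
versions of both results. In a Banach space with modulus of convexity of
power type, we characterize the nonexpansive operators and the $m$-accretive
operators that satisfy the estimate uniformly under constant perturbations.
We deduce that, if the proximity operators of a convex function on $L^2$ are
nonexpansive for the supremum norm, then the estimate of Brezis holds in every
$L^p$, $1<p<+\infty$, with a constant that depends only on $p$. The discrete
counterpart holds for arbitrary finite compositions of such proximity
operators.
\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 47H09, 47H20; Secondary 46B20, 46B70, 47H05, 47H06, 90C25.

\noindent
\textbf{Key Words:}\\
Accretive operator, analytic semigroup, Baillon-Haddad theorem, gradient flow,
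nonexpansive operator, nonlinear Dirichlet form, proximity operator,
regularizing effect, Ritt operator, uniform convexity.

\section{Introduction}

In this paper, $X$ denotes a real Banach space whose modulus of convexity is
of power type: there exist $q\geq 2$ and $\kappa>0$ such that
\begin{equation}
\label{e:uc}
\|u\|\leq 1\ \text{ and }\ \|v\|\leq 1\quad\Rightarrow\quad
\Big\|\frac{u+v}{2}\Big\|\leq 1-\kappa\|u-v\|^q.
\end{equation}
Hilbert spaces have this property. So does $L^p$ for $1<p<+\infty$, with $q$
and $\kappa$ depending only on $p$ \cite{Hann56}. Let $T\colon X\to X$ be
nonexpansive. Its \emph{translates} are the operators
$T+c\colon x\mapsto Tx+c$, where $c\in X$. We call $T$ \emph{stably Ritt} with
constant $K$ if every orbit $(x_n)_{n\in\NN}$ of every translate of $T$
satisfies
\begin{equation}
\label{e:ritt}
(\forall n\geq 1)\quad n\|x_n-x_{n-1}\|\leq K\|x_n-x_0\|,
\end{equation}
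and we say that $T$ has \emph{stably bounded turning} with constant $M\geq 1$
if every such orbit satisfies
\begin{equation}
\label{e:turn}
(\forall m\in\NN)(\forall l\in\{0,\ldots,m\})\quad
\|x_l-x_0\|\leq M\|x_m-x_0\|.
\end{equation}
In the presence of a fixed point, \eqref{e:ritt} gives the rate
$\|x_n-x_{n-1}\|=O(1/n)$, whereas the rate for general averaged operators is
$O(1/\sqrt n)$ \cite{Bail96,Comi14}. Condition \eqref{e:turn} contains no
rate. It only prevents an orbit from coming back very close to its starting
point. Since
\begin{equation}
\label{e:easy}
\|x_l-x_0\|\leq\|x_l-x_{l+m}\|+\|x_{l+m}-x_m\|+\|x_m-x_0\|,
\end{equation}
\eqref{e:ritt} implies \eqref{e:turn} with $M=K+2$. For a single orbit the
converse is false, as the orbit $x_n=e_1+\cdots+e_n$ of an affine isometry of
$\ell^2$ shows. We shall prove that the two stable properties are nevertheless
equivalent.

The continuous form of \eqref{e:ritt} is the subject of two classical
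theorems.

\begin{theorem}[Brezis]
\emph{\cite{Brez71}, \cite[Th\'eor\`eme~3.2]{Brez73}}
\label{t:brezis}
Let $\HH$ be a real Hilbert space, let $\varphi\in\Gamma_0(\HH)$, let $u$ be a
trajectory of $u'+\partial\varphi(u)\ni 0$, and let $c\in\partial\varphi(z)$.
Then $u$ has a right derivative $u'(t)$ at every $t>0$, and
$\|u'(t)\|\leq\|c\|+\|u(0)-z\|/t$.
\end{theorem}

\begin{theorem}[Stein]
\emph{\cite[Chapter~III]{Stei70}}
\label{t:stein}
Let $(S_t)_{t\geq 0}$ be a strongly continuous semigroup of self-adjoint
linear operators on $L^2$ that are contractions for every $L^p$ norm,
$1\leq p\leq+\infty$. Then, for $1<p<+\infty$, it is bounded analytic on
$L^p$. In particular, $\|(d/dt)S_tx\|_p\leq K_p\|x\|_p/t$.
\end{theorem}

The linear theory is well developed. Analyticity was characterized by
Beurling \cite{Beur70} and Kato \cite{Kato70}. Its discrete form, the Ritt
property, was characterized in \cite{Lyub99,Nagy99} and extrapolated to $L^p$
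in \cite{Blun01}; see \cite{Bade26} for recent work. A main result of the
paper of Baillon and Haddad \cite{Bail77} is that linear angle-bounded maximal
monotone operators generate analytic semigroups. To our recollection, Baillon
also extended Theorem~\ref{t:brezis} to nonlinear angle-bounded operators in
Hilbert spaces. Outside Hilbert spaces, the nonlinear results known to us
concern homogeneous operators \cite{Beni81} or special classes of equations
\cite{Cran82,Vero79}. We are aware of no nonlinear characterization of the
$1/t$ estimate, and of no common extension of Theorems~\ref{t:brezis} and
\ref{t:stein}. The classical proofs do not combine: the first uses an energy
identity tied to the scalar product, and the second uses complex time.

Our starting point is the form given to the Baillon-Haddad theorem by Bauschke
and Combettes \cite[Theorem~2.1]{Baus10}, following Moreau \cite{More65}: the
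nonexpansive gradients of convex functions are exactly the proximity
operators. This class is therefore invariant under $T\mapsto T+c$, so that any
estimate proved for it holds automatically for all translates. In
Section~\ref{sec:2}, we show that a weak estimate valid for all translates
improves itself to \eqref{e:ritt}, and we deduce the corresponding result for
semigroups. In Section~\ref{sec:3}, we observe that the weak estimate can be
interpolated, and we obtain Theorem~\ref{t:stein} for nonlinear gradient
flows.

{\bfseries Notation and background.}
We set $\NN=\{0,1,\ldots\}$ and $\DD=\{1,2,4,8,\ldots\}$. An orbit of $T$ is a
sequence such that $x_{n+1}=Tx_n$. We use without mention the fact that
$\|x_{n+l}-x_n\|$ is nonincreasing in $n$ when $T$ is nonexpansive. For a real
Hilbert space $\HH$ with scalar product $\scal{\cdot}{\cdot}$, we write
$\Gamma_0(\HH)$ for the set of proper lower semicontinuous convex functions on
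$\HH$, and $\prox_\varphi=(\Id+\partial\varphi)^{-1}$. See
\cite{Brez73,Cran71} for nonlinear semigroups.

\section{A nonlinear Beurling-Kato theorem}
\label{sec:2}

The argument runs as follows. At most times, a nonexpansive operator acts
almost as an affine isometry on convex combinations of a few points of an
orbit. A suitable translate cancels the drift of this isometry. Unless the
orbit is nearly straight, that translate has an almost closed orbit, which
\eqref{e:turn} forbids. To sum the deviations from straightness over all
scales, we need to bound them by a power of the scale.

We begin with three elementary facts. The first is a standard consequence of
uniform convexity (compare \cite{Bruc79}).

\begin{proposition}
\label{p:between}
Let $a,b,w\in X$, $\lambda\in[0,1]$, and $D\geq 0$ satisfy
$\|w-a\|\leq\lambda D$ and $\|w-b\|\leq(1-\lambda)D$. Then
$\kappa\|w-(1-\lambda)a-\lambda b\|^q\leq D^{q-1}(D-\|a-b\|)$.
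\end{proposition}
\begin{proof}
We may assume that $D>0$ and $\tau=\min\{\lambda,1-\lambda\}>0$. The vectors
$u=(w-a)/(\lambda D)$ and $v=(b-w)/((1-\lambda)D)$ lie in the unit ball, and
\eqref{e:uc} gives
\[
\|b-a\|/D=\|\lambda u+(1-\lambda)v\|\leq\tau\|u+v\|+1-2\tau
\leq 1-\kappa\tau^q\|u-v\|^q.
\]
Finally, $w-(1-\lambda)a-\lambda b=\lambda(1-\lambda)D(u-v)$ and
$\lambda(1-\lambda)\leq\tau$.
\end{proof}

The second fact says that a translate can steer one orbit onto another,
provided that the two are nearly parallel.

\begin{proposition}
\label{p:steer}
Let $T\colon X\to X$ be nonexpansive, let $a,b,c\in X$, and let $g\geq 1$ be
an integer. Set $D=\|a-b\|$ and $\ell=D-\|T^ga-T^gb\|$. Then
\[
\|(T+c)^ga-T^gb\|\leq\sum_{k=1}^g\Big\|c-\frac{T^kb-T^ka}{g}\Big\|
+3\big(D^{2q-1}\ell/\kappa\big)^{1/(2q)}.
\]
\end{proposition}
\begin{proof}
Set $w_0=a$ and, for $0\leq k<g$,
\[
e_k=\frac{T^{k+1}b-Tw_k}{g-k},\qquad w_{k+1}=Tw_k+e_k.
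\]
By induction, $\|w_k-T^kb\|\leq(1-k/g)D$. Hence $\|e_k\|\leq D/g$,
$\|w_k-T^ka\|\leq kD/g$, and $w_g=T^gb$. With $\lambda=k/g$, we have
\[
r_k:=e_k-\frac{T^{k+1}b-T^{k+1}a}{g}
=\frac{(1-\lambda)T^{k+1}a+\lambda T^{k+1}b-Tw_k}{g-k}.
\]
The first expression gives $\|r_k\|\leq 2D/g$. Since
$\|T^{k+1}a-T^{k+1}b\|\geq D-\ell$, the second expression and
Proposition~\ref{p:between} give $\|r_k\|\leq\eta/(g-k)$, where
$\eta=(D^{q-1}\ell/\kappa)^{1/q}$. Taking the geometric mean of these bounds,
\[
\sum_{k=0}^{g-1}\|r_k\|\leq\sum_{j=1}^g\sqrt{\frac{2D\eta}{gj}}
\leq 3\sqrt{D\eta}.
\]
It remains to note that $\|(T+c)^ga-w_g\|\leq\sum_{k=0}^{g-1}\|c-e_k\|$.
\end{proof}

The third fact is linear. It rests on Gelfand's theorem \cite{Gelf41}: an
invertible linear isometry of a complex Banach space with spectrum $\{1\}$ is
the identity.

\begin{proposition}
\label{p:iso}
Let $\nu$ be a seminorm on a real vector space $Y$, and let $V\colon Y\to Y$
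be linear with $\nu\circ V=\nu$ and $\nu\circ(V-\Id)\neq 0$. Then, for every
$\delta>0$, there exist $y\in Y$ and $m\geq 1$ such that $\nu(Vy-y)=1$ and
$\nu(V^my-y)<\delta$.
\end{proposition}
\begin{proof}
It suffices to achieve $\nu(V^my-y)<\delta\,\nu(Vy-y)$. Hence we may pass to
the quotient by $\ker\nu$ and to the completion. We then complexify, with the
norm $\|w\|=\max_{s\in\RR}\nu(\operatorname{Re}(e^{is}w))$. The operator $V$
is an isometry different from $\Id$, so its spectrum is not $\{1\}$. The
boundary of the spectrum therefore contains a point $\lambda\neq 1$. It is an
approximate eigenvalue, whence $|\lambda|=1$. Choose $m\geq 1$ such that
$|\lambda^m-1|<\delta|\lambda-1|$. A sufficiently good approximate eigenvector
$w$ satisfies $\|V^mw-w\|<\delta\|Vw-w\|$. Take
$y=\operatorname{Re}(e^{is}w)$, where $s$ attains the maximum that defines
$\|Vw-w\|$.
\end{proof}

Next, we introduce time averages. Boldface letters denote sequences
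$\bs y=(y_t)_{t\in\NN}$ in $X$, on which operators act termwise. Let $U$ be the
shift, $(U\bs y)_t=y_{t+1}$, and set $\Delta_k=U^k-\Id$. Note that
\begin{equation}
\label{e:dyadic}
\frac{\Delta_k}{k}=\frac{\Delta_{2k}}{2k}-\frac{\Delta_k^2}{2k}.
\end{equation}
Given an integer $n\geq 2$, put
\[
|\bs y|=|\bs y|_n=\frac1n\sum_{t\in\NN}\Big(1-\frac1n\Big)^t\|y_t\|.
\]
The weights sum to $1$, and
$|\bs y|=n^{-1}\sum_{t<k}(1-1/n)^t\|y_t\|+(1-1/n)^k|U^k\bs y|$. Consequently,
for bounded $\bs y$,
\begin{equation}
\label{e:shift}
|U^k\bs y|\leq 2|\bs y|\ \text{ if }k\leq\frac n2,\qquad\text{and}\qquad
\big|\,|U^k\bs y|-|\bs y|\,\big|\leq\frac kn\sup_{t\in\NN}\|y_t\|.
\end{equation}

In the next three propositions, $T\colon X\to X$ is nonexpansive and $\bs x$
is an orbit of $T$ with $\|x_1-x_0\|\leq 1$, so that $\|x_t-x_s\|\leq|t-s|$.
In the first two, $N\geq 1$ and $g\in\{1,\ldots,n\}$ are integers, and a
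quantity is called \emph{negligible} if it is at most $Cg(g/n)^\alpha$, where
$C>0$ and $\alpha>0$ depend only on $(N,q,\kappa)$. The following is a
quantitative form of an idea of Bruck \cite{Bruc79}.

\begin{proposition}
\label{p:affine}
Let $\bs y$ and $\bs y'$ be convex combinations of
$\bs x,U^g\bs x,\ldots,U^{Ng}\bs x$, and let $0\leq k\leq g$. Then
$|T^k\bs y-U^k\bs y|$ and $|\bs y-\bs y'|-|T^k\bs y-T^k\bs y'|$ are negligible.
\end{proposition}
\begin{proof}
Let $Ng\varepsilon_j$ be the supremum of $|T^k\bs y-U^k\bs y|$ over convex
combinations $\bs y$ of at most $j$ of the given sequences. Thus
$\varepsilon_1=0$. If $\bs y$ and $\bs y'$ are two such combinations, then
$\sup_t\|y_t-y'_t\|\leq Ng$, and \eqref{e:shift} yields
\begin{equation}
\label{e:loss}
|\bs y-\bs y'|-|T^k\bs y-T^k\bs y'|\leq Ng(g/n+2\varepsilon_j).
\end{equation}
Let $\bs y''=(1-\lambda)\bs y+\lambda\bs y'$, where $\lambda\in[0,1]$. Apply
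Proposition~\ref{p:between} with $a=T^ky_t$, $b=T^ky'_t$, $w=T^ky''_t$, and
$D=\|y_t-y'_t\|$, and average over $t$. By Jensen's inequality and
\eqref{e:loss},
\[
|T^k\bs y''-(1-\lambda)T^k\bs y-\lambda T^k\bs y'|
\leq Ng\big((g/n+2\varepsilon_j)/\kappa\big)^{1/q}.
\]
Hence
$\varepsilon_{j+1}\leq\varepsilon_j+((g/n+2\varepsilon_j)/\kappa)^{1/q}$. By
induction, $Ng\varepsilon_{N+1}$ is negligible, with $\alpha=q^{-N}$. The
second assertion follows from \eqref{e:loss}.
\end{proof}

We can now transfer \eqref{e:turn} from the translates of $T$ to the linear
operator $U$.

\begin{proposition}
\label{p:linear}
Suppose that $T$ has stably bounded turning with constant $M$. Let
$1\leq l\leq m<N$, and let $\bs v=\sum_{j=1}^{N-m}\pi_jU^{jg}\bs x$, where
$\sum_j\pi_j=0$ and $\max_j|\pi_j|\leq 1/N$. Then
\[
|\Delta_{lg}\bs v|\leq M|\Delta_{mg}\bs v|
+(M+1)\Big(2\max_{0\leq k<g}|\Delta_k\Delta_{Ng}\bs x|+\eta\Big),
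\]
where $\eta$ is negligible.
\end{proposition}
\begin{proof}
Set
\[
\bs z=\frac1N\sum_{j=1}^NU^{jg}\bs x,\qquad
\bs d=-\frac1N\Delta_{Ng}\bs x,\qquad\text{so that}\qquad
\bs z+\bs d=\frac1N\sum_{j=0}^{N-1}U^{jg}\bs x.
\]
Define an operator $S$ on sequences by $(S\bs y)_t=(T+d_{t+1}/g)^gy_t$. It is
nonexpansive in each term. Put $\bs a^j=\bs z+U^{jg}\bs v$ and
$\bs b^j=\bs a^j+\bs d$. For $0\leq j<m$, both $\bs a^j$ and $\bs b^j$ are
convex combinations of $\bs x,U^g\bs x,\ldots,U^{Ng}\bs x$, and
$U^g\bs b^j=\bs a^{j+1}$.

Apply Proposition~\ref{p:steer} with $a=a^j_t$, $b=b^j_t$, and $c=d_{t+1}/g$,
and average over $t$. Here $D=\|d_t\|\leq g$, and the average of $\ell$ is
negligible by Proposition~\ref{p:affine}. By Jensen's inequality, so is the
average of $(D^{2q-1}\ell/\kappa)^{1/(2q)}$. Again by
Proposition~\ref{p:affine}, we commit negligible errors in replacing
$T^k\bs b^j-T^k\bs a^j$ by $U^k\bs d$, and $T^g\bs b^j$ by $\bs a^{j+1}$. Thus,
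with $\eta'$ negligible,
\[
|S\bs a^j-\bs a^{j+1}|\leq\frac1g\sum_{k=1}^g|U\bs d-U^k\bs d|+\eta'
\leq\frac2N\max_{0\leq k<g}|\Delta_k\Delta_{Ng}\bs x|+\eta'=:E.
\]
It follows that $|S^j\bs a^0-\bs a^j|\leq NE$ for $0\leq j\leq m$. On the other
hand, \eqref{e:turn}, applied for each $t$ to the translate $T+d_{t+1}/g$,
gives $|S^l\bs a^0-\bs a^0|\leq M|S^m\bs a^0-\bs a^0|$. Since
$\bs a^j-\bs a^0=\Delta_{jg}\bs v$, we obtain
$|\Delta_{lg}\bs v|\leq M|\Delta_{mg}\bs v|+(M+1)NE$.
\end{proof}

The exponent $\alpha$ deteriorates as $N$ grows, so $N$ has to stay bounded.
We ensure this by a blow-up at an extremal scale, a device familiar from
elliptic regularity theory \cite{Simo97}.

\begin{proposition}
\label{p:decay}
For every $M\geq 1$ there exist $C>0$ and $\gamma>0$, depending only on
$(M,q,\kappa)$, with the following property. If $T$ has stably bounded turning
with constant $M$, then
\[
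(\forall n\geq 2)(\forall h\in\DD)\quad
|\Delta_h^2\bs x|_n\leq Ch(h/n)^\gamma.
\]
\end{proposition}
\begin{proof}
Suppose not. Then, for every integer $i\geq 3$, there exist $X$, $T$, $\bs x$,
and $n$, with the given $(M,q,\kappa)$, such that
\[
\sup_{h\in\DD}\frac{|\Delta_h^2\bs x|}{h(h/n)^{1/i}}>i.
\]
Since $|\Delta_h^2\bs x|\leq 2h$, the supremum is attained. From now on $h$
denotes a maximizer, and $\beta=|\Delta_h^2\bs x|$. The dependence of
$X,T,\bs x,n,h,\beta$ on $i$ is left implicit, and limits are taken as
$i\to+\infty$. From $2\geq\beta/h>i(h/n)^{1/i}$ we get $h/n<(2/i)^i<1/2$ and
\begin{equation}
\label{e:small}
h/n\to 0,\qquad(\forall\alpha>0)\quad h(h/n)^\alpha/\beta\to 0.
\end{equation}
By maximality,
\begin{equation}
\label{e:max}
|\Delta_{2h}^2\bs x|\leq 3\beta,\qquad\text{and}\qquad
|\Delta_k^2\bs x|\leq(k/h)\beta\ \text{ for }k\in\DD,\ k\leq h.
\end{equation}

\emph{Step 1: small shifts.} We claim that
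\begin{equation}
\label{e:cont}
(\forall k\in\{0,\ldots,h\})\quad
|\Delta_k\Delta_h\bs x|\leq 14\sqrt{k/h}\,\beta.
\end{equation}
If $k\in\DD$ and $k<h$, then \eqref{e:dyadic}, \eqref{e:shift}, and
\eqref{e:max} give
\[
\frac{|\Delta_k\Delta_h\bs x|}{k}\leq
\frac{|\Delta_{2k}\Delta_h\bs x|}{2k}+\frac{3\beta}{2h}.
\]
For $k=2^{-j}h\in\DD$, we infer that
$|\Delta_k\Delta_h\bs x|\leq(1+3j/2)2^{-j}\beta\leq 2\sqrt{k/h}\,\beta$. A
general $k$ is a sum of distinct elements $k'$ of $\DD$, and $\Delta_k$ is then
a sum of shifts of the operators $\Delta_{k'}$. Thus \eqref{e:cont} follows
from \eqref{e:shift}, because $4/(1-2^{-1/2})<14$.

\emph{Step 2: an almost closed orbit of the shift.} For a real polynomial $P$
in the variable $\zeta$, set
\[
\nu(P)=\limsup\,|P(U^h)\Delta_h^2\bs x|/\beta.
\]
By \eqref{e:shift} and \eqref{e:small}, $\nu$ is a finite seminorm and
$\nu(\zeta P)=\nu(P)$. We have $\nu(1)=1$ and, by \eqref{e:max},
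$\nu((1+\zeta)^2)\leq 3$. Therefore $\nu(\zeta-1)\neq 0$, since otherwise
$\nu((1+\zeta)^2)=4$. Proposition~\ref{p:iso} provides $P$ and $m\geq 1$,
independent of $i$, such that $\nu((\zeta-1)P)=1$ and
$\nu((\zeta^m-1)P)\leq 1/(2M)$. Set $Q=\zeta(\zeta-1)^2P$ and
$\bs w=Q(U^h)\bs x$. Then
\begin{equation}
\label{e:closed}
\limsup|\Delta_h\bs w|/\beta=1,\qquad
\limsup|\Delta_{mh}\bs w|/\beta\leq 1/(2M).
\end{equation}
Let $r$ be the degree of $Q$, let $B$ be the largest modulus of its
coefficients, and set $R=r+m+1$. We consider only indices $i$ for which
$Rh\leq n/2$.

\emph{Step 3: refinement of the grid.} Fix integers $b\geq a\geq 1$,
independent of $i$, and set
\[
f=\max\{1,2^{-a}h\},\qquad g=\max\{1,2^{-b}h\},\qquad
\widetilde{\bs w}=\frac gf\sum_{j=0}^{f/g-1}U^{jg}\bs w.
\]
Then $g$ divides $f$, and $f$ divides $h$. An integer $k\geq 0$ satisfies
$k\leq 2^{-a}h$ if $k<f$, and $k\leq 2^{-b}h$ if $k<g$. Both $\bs w$ and
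$\Delta_{Rh}\bs x$ are obtained by applying a fixed polynomial in $U^h$ to
$\Delta_h\bs x$. Hence \eqref{e:shift} and \eqref{e:cont} give
\begin{equation}
\label{e:errors}
|\widetilde{\bs w}-\bs w|\leq C_12^{-a/2}\beta,\qquad
\max_{0\leq k<g}|\Delta_k\Delta_{Rh}\bs x|\leq 28R\,2^{-b/2}\beta,
\end{equation}
where $C_1$ depends only on $P$.

Set $N=Rh/g$. The sequence $\widetilde{\bs w}$ is a linear combination of the
sequences $U^{jg}\bs x$ with $1\leq j\leq(r+1)h/g=N-mh/g$. Its coefficients sum
to $Q(1)=0$, and their moduli are at most $Bg/f\leq 2^aBR/N$. We may therefore
apply Proposition~\ref{p:linear} to $\bs v=\widetilde{\bs w}/(2^aBR)$, with
$h/g$ and $mh/g$ in place of $l$ and $m$. Since $N\leq 2^bR$ takes only
finitely many values and $g\leq h$, the negligible term is $o(\beta)$ by
\eqref{e:small}. Thus
\[
|\Delta_h\widetilde{\bs w}|\leq M|\Delta_{mh}\widetilde{\bs w}|
+56(M+1)BR^2\,2^{a-b/2}\beta+o(\beta).
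\]
In view of \eqref{e:shift}, \eqref{e:closed}, and \eqref{e:errors}, this
implies
\[
1\leq\frac12+3(M+1)C_12^{-a/2}+56(M+1)BR^2\,2^{a-b/2}.
\]
Letting first $b$ and then $a$ tend to $+\infty$, we reach a contradiction.
\end{proof}

Here is our first main result.

\begin{theorem}
\label{t:main}
Let $T\colon X\to X$ be nonexpansive. Then the following are equivalent.
\begin{enumerate}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\item
\label{i:ritt}
$T$ is stably Ritt.
\item
\label{i:fix}
There exists $K>0$ such that $n\|x_n-x_{n-1}\|\leq K\|x_0-z\|$ for every
$n\geq 1$, whenever $(x_n)_{n\in\NN}$ is an orbit and $z$ is a fixed point of
one and the same translate of $T$.
\item
\label{i:weak}
There exist $\theta\in\left]0,1\right[$ and an integer $L\geq 1$ such that
$\|x_{(L+1)l}-x_{Ll}\|\leq\theta\|x_0-z\|$ for every $l\geq 1$, whenever
$(x_n)_{n\in\NN}$ and $z$ are as in \ref{i:fix}.
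\item
\label{i:turn}
$T$ has stably bounded turning.
\item
\label{i:cycle}
There exists $M\geq 1$ such that, for every $c\in X$ and every cycle
$w_0,\ldots,w_m=w_0$ in $X$,
\[
\max_{0\leq l\leq m}\|w_l-w_0\|\leq M\sum_{k=0}^{m-1}\|w_{k+1}-Tw_k-c\|.
\]
\end{enumerate}
In each implication, the new constants depend only on the old ones and on
$(q,\kappa)$.
\end{theorem}
\begin{proof}
\ref{i:ritt}$\Rightarrow$\ref{i:fix}: We have $\|x_n-x_0\|\leq 2\|x_0-z\|$.

\ref{i:fix}$\Rightarrow$\ref{i:weak}: Take $L>K$ and $\theta=K/L$.

\ref{i:weak}$\Rightarrow$\ref{i:turn}:
Choose $\varepsilon\in\left]0,1/2\right]$ such that
$\theta'=(\theta+6L\varepsilon)/(1-\varepsilon)<1$, and an integer $J$ such
that $e^{-\varepsilon J}\leq\varepsilon$. Let $(x_n)_{n\in\NN}$ be an orbit of
a translate $W$ of $T$, let $m\geq 1$, and set $r=\|x_m-x_0\|$ and
$\rho=\max_{l\leq m}\|x_l-x_0\|$. Note that $\|x_{k+jm}-x_k\|\leq jr$. The
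contraction principle provides $z\in X$ such that
$z=(\varepsilon/m)x_0+(1-\varepsilon/m)Wz$. For $k<Jm$, we have
$\|x_{k+1}-x_0\|\leq\rho+Jr$, and therefore
\[
\|x_{k+1}-z\|\leq\frac{\varepsilon}{m}(\rho+Jr)
+\Big(1-\frac{\varepsilon}{m}\Big)\|x_k-z\|.
\]
Hence $\|x_{Jm}-z\|\leq\rho+Jr+\varepsilon\|x_0-z\|$, which gives
$(1-\varepsilon)\|x_0-z\|\leq\rho+2Jr$. Now $z$ is a fixed point of $W+e$,
where $e=z-Wz=\varepsilon(x_0-z)/(m-\varepsilon)$. Let $(y_n)_{n\in\NN}$ be the
orbit of $W+e$ with $y_0=x_0$. Then
$\|y_n-x_n\|\leq n\|e\|\leq 2\varepsilon(n/m)\|x_0-z\|$. For $l\leq m$,
\ref{i:weak} gives $\|y_{Lm+l}-y_{Lm}\|\leq\theta\|x_0-z\|$, whence
\[
\|x_l-x_0\|\leq 2Lr+\|x_{Lm+l}-x_{Lm}\|
\leq 2Lr+(\theta+6L\varepsilon)\|x_0-z\|\leq 2(L+J)r+\theta'\rho.
\]
Thus $\rho\leq 2(L+J)r/(1-\theta')$.

\ref{i:turn}$\Leftrightarrow$\ref{i:cycle}:
Assume \ref{i:turn}, and let $E$ be the sum in \ref{i:cycle}. The orbit of
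$T+c$ with $x_0=w_0$ satisfies $\|x_l-w_l\|\leq E$ for $l\leq m$. In particular
$\|x_m-x_0\|\leq E$, and so $\|w_l-w_0\|\leq(M+1)E$. Conversely, given an orbit
of $T+c$, apply \ref{i:cycle} to the cycle $x_0,\ldots,x_{m-1},x_0$.

\ref{i:turn}$\Rightarrow$\ref{i:ritt}:
Let $\bs x$ be an orbit of a translate $W$ of $T$, and set
$s_n=\|x_{n+1}-x_n\|$. If $s_0>0$, then $\bs x/s_0$ is an orbit of
$x\mapsto W(s_0x)/s_0$, which has stably bounded turning with the same constant
$M$ as $T$. Proposition~\ref{p:decay} therefore gives
$|\Delta_k^2\bs x|_n\leq Ck(k/n)^\gamma s_0$ for $k\in\DD$, and this is trivial
if $s_0=0$. Let $h\in\DD$. Summing \eqref{e:dyadic} over $k\in\DD$, $k<h$, we
obtain
\[
\frac{s_n}{2}\leq|\Delta_1\bs x|_n\leq\frac{\|x_h-x_0\|}{h}
+\frac{C}{2(2^\gamma-1)}\Big(\frac hn\Big)^\gamma s_0.
\]
Fix an integer $L\geq 2$ such that $CL^{-\gamma}\leq(2^\gamma-1)/4$. Taking
$n=Lh$ and replacing $\bs x$ by $U^t\bs x$, we get
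\begin{equation}
\label{e:key}
(\forall t\in\NN)(\forall h\in\DD)\quad
s_{t+Lh}\leq\frac{2\|x_h-x_0\|}{h}+\frac{s_t}{4}.
\end{equation}
Set $t_j=L(2^j-1)$ and $\sigma_j=2^js_{t_j}$. By \eqref{e:key},
$\sigma_{j+1}\leq 4\|x_{2^j}-x_0\|+\sigma_j/2$. Let $n\geq 1$, let $k$ satisfy
$t_k<n\leq t_{k+1}$, and set $\rho=\max_{l\leq n}\|x_l-x_0\|$. We have
$\sigma_0\leq\rho$, and $2^j\leq t_k<n$ for $j<k$. Hence $\sigma_k\leq 8\rho$
and
\[
ns_{n-1}\leq 2L\sigma_k\leq 16L\rho\leq 16LM\|x_n-x_0\|.\qedhere
\]
\end{proof}

\begin{remark}
\label{r:main}
We compare Theorem~\ref{t:main} with the linear theory.
\begin{itemize}
\item[(a)]
If $T$ is linear, then \ref{i:fix} is the Ritt property
$\sup_nn\|T^n-T^{n-1}\|<+\infty$, and \ref{i:weak} reads
$\sup_l\|T^{Ll}(T^l-\Id)\|<1$, a condition of the type studied by Beurling
\cite{Beur70}. Since $x_{2l}-x_0=(\Id+T^l)(x_l-x_0)$, condition \ref{i:turn}
corresponds to the uniform invertibility of $\Id+S_t$ in Kato's criterion
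\cite{Kato70}. Condition \ref{i:cycle} involves no iterate of $T$. It bounds
the response to a periodic input, and it takes the place of the resolvent
condition of \cite{Lyub99,Nagy99}.
\item[(b)]
For nonlinear operators the translates cannot be dispensed with, even in
$\ell^2$. Let $P$ be the projector onto the cone of nonincreasing sequences in
$\ell^2(\NN)$, let $B$ be the backward shift, and set $T=BP$. The only fixed
point of $T$ is $0$. If $Px=(\xi_j)_{j\in\NN}$ and $n\geq 1$, then
\[
\|T^{n+l}x-T^nx\|^2\leq\sum_{j\geq n}(\xi_j^2-\xi_{j+l}^2)
\leq l\xi_n^2\leq\frac{l}{n+1}\|x\|^2.
\]
So the orbits of $T$ itself satisfy the inequality in \ref{i:weak}. They
violate the one in \ref{i:fix}: if $x$ is the indicator of $\{0,\ldots,n-1\}$,
then $\|T^nx-T^{n-1}x\|=1$ and $\|x\|=\sqrt n$.
\end{itemize}
\end{remark}

Let us pass to continuous time. Let $A\colon X\to 2^X$ be $m$-accretive, with
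resolvents $J_\lambda=(\Id+\lambda A)^{-1}$. By the Crandall-Liggett theorem
\cite{Cran71}, $A$ generates a semigroup of nonexpansive operators on
$\overline{\dom}\,A$. Its trajectories $u$ satisfy $J_\lambda^ku(0)\to u(t)$ as
$\lambda\downarrow 0$ and $k\lambda\to t$, and
\begin{equation}
\label{e:CL}
(\forall a\in Au(0))\quad
\|J_\lambda^ku(0)-u(k\lambda)\|\leq 2\lambda\sqrt k\,\|a\|.
\end{equation}

\begin{corollary}
\label{c:semigroup}
Let $A\colon X\to 2^X$ be $m$-accretive. The following are equivalent, where
$c$ ranges over $X$ and $u$ over the trajectories of $u'+Au\ni c$.
\begin{enumerate}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\item
\label{c:reg}
There exists $K>0$ such that $\|u(t+s)-u(t)\|\leq K(s/t)\|u(t)-u(0)\|$ for all
$s,t>0$.
\item
\label{c:weak}
There exist $\theta\in\left]0,1\right[$ and an integer $L\geq 1$ such that
$\|u((L+1)s)-u(Ls)\|\leq\theta\|u(0)-z\|$ whenever $s>0$ and $c\in Az$.
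\item
\label{c:turn}
There exists $M\geq 1$ such that $\|u(s)-u(0)\|\leq M\|u(t)-u(0)\|$ whenever
$0\leq s\leq t$.
\item
\label{c:res}
The resolvents $(J_\lambda)_{\lambda>0}$ are stably Ritt with a common
constant.
\end{enumerate}
\end{corollary}
\begin{proof}
The resolvent of $A-c$ is $x\mapsto J_\lambda(x+\lambda c)$. It is conjugate to
$J_\lambda+\lambda c$ by a translation of $X$, so we may work with its orbits
$(x_n)_{n\in\NN}$.

\ref{c:res}$\Rightarrow$\ref{c:reg}: Take $\lambda=t/n$ and
$l=\lfloor s/\lambda\rfloor$ in $\|x_{n+l}-x_n\|\leq K(l/n)\|x_n-x_0\|$, and
let $n\to+\infty$.

\ref{c:reg}$\Rightarrow$\ref{c:weak} and \ref{c:turn}: Take $L>2K$ for the
first, and argue as in \eqref{e:easy} for the second.

For the two remaining implications, set $\rho_n=\max_{j\leq n}\|x_j-x_0\|$. We
first use a random walk argument in the manner of \cite{Bail96,Comi14}. Since
$(x_{i-1}-x_i)/\lambda\in Ax_i-c$, accretivity gives
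\[
(\forall i,j\geq 1)\quad
\|x_i-x_j\|\leq\tfrac12\|x_{i-1}-x_j\|+\tfrac12\|x_i-x_{j-1}\|.
\]
Starting from $(i,j)=(n,n-1)$, apply this inequality $n-1$ times, discarding
the zero terms with $i=j$ as they appear. Each remaining distance is at most
$\rho_n$. Their total weight is the probability that a simple random walk
started at $1$ avoids $0$ during $n-1$ steps, namely
$2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}\leq 1/\sqrt n$. Thus
$\|x_n-x_{n-1}\|\leq\rho_n/\sqrt n$. By \eqref{e:CL}, the trajectory with
$u(0)=x_n$, where $n\geq 1$, satisfies
\begin{equation}
\label{e:shadow}
(\forall k\in\NN)\quad\|x_{n+k}-u(k\lambda)\|\leq 2\sqrt{k/n}\,\rho_n.
\end{equation}

\ref{c:weak}$\Rightarrow$\ref{c:res}: A fixed point $z$ of the resolvent
satisfies $c\in Az$, and then $\rho_n\leq 2\|x_0-z\|$. For an integer
$H\geq 1$, \eqref{e:shadow} with $n=Hl$ gives
\[
\|x_{(H+L+1)l}-x_{(H+L)l}\|\leq\big(\theta+8\sqrt{(L+1)/H}\big)\|x_0-z\|.
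\]
For large $H$, this is Theorem~\ref{t:main}\ref{i:weak}, uniformly in
$\lambda$.

\ref{c:turn}$\Rightarrow$\ref{c:res}: Let $m\geq 1$, $r=\|x_m-x_0\|$, and
$n=Hm$. Then $\rho_n\leq\rho_m+Hr$ and
$\|x_l-x_0\|\leq 2Hr+\|x_{n+l}-x_n\|$. Hence \eqref{e:shadow} gives
\[
\rho_m\leq(2H+M)r+2(M+1)(\rho_m+Hr)/\sqrt H.
\]
For $H\geq 16(M+1)^2$, this yields Theorem~\ref{t:main}\ref{i:turn}, uniformly
in $\lambda$.
\end{proof}

\section{A nonlinear Stein theorem}
\label{sec:3}

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. The norms $\|\cdot\|_p$
are defined on all of $L^2=L^2(\Omega,\mu;\RR)$, with values in $[0,+\infty]$.
We call $T\colon L^2\to L^2$ \emph{$L^p$-nonexpansive} if
$\|Tx-Ty\|_p\leq\|x-y\|_p$ for all $x,y\in L^2$.

Interpolating the rate $1/n$ between $L^2$ and $L^\infty$ lowers its exponent,
but Theorem~\ref{t:main}\ref{i:weak} is insensitive to this loss. In the linear
case, the Beurling-Kato theorem has been put to a similar use in
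\cite{Fack13,Pisi82}. Three propositions are needed. The first is well known
for order-preserving flows \cite{Beni91,Cipr03}. We prove it by passing to
Hessians, as in \cite[Section~3]{Baus10}.

\begin{proposition}
\label{p:dual}
An $L^\infty$-nonexpansive proximity operator $T$ on $L^2$ is
$L^1$-nonexpansive.
\end{proposition}
\begin{proof}
Write $T=\nabla f$, fix $y\in L^2$, and let $e$ and $v$ be integrable simple
functions. They belong to the span $E$ of the indicators of finitely many
disjoint sets of finite positive measure. Let $P$ be the orthogonal projector
onto $E$. The operator $G=PT(y+\cdot)\colon E\to E$ is the gradient of
$f(y+\cdot)|_E$, and it is nonexpansive for $\|\cdot\|_\infty$. The derivatives
of its mollifications are therefore self-adjoint contractions of
$(E,\|\cdot\|_\infty)$. By duality, they are contractions of
$(E,\|\cdot\|_1)$. Hence $G$ is nonexpansive for $\|\cdot\|_1$, and
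$\scal{T(y+e)-Ty}{v}\leq\|e\|_1\|v\|_\infty$. This extends by density to
$e\in L^1\cap L^2$, and we take the supremum over $v$.
\end{proof}

The second is an instance of classical nonlinear interpolation
\cite{Brow69,Tart72}.

\begin{proposition}
\label{p:interp}
Let $1<p<+\infty$, and let $G\colon L^2\to L^2$ be $L^1$- and
$L^\infty$-nonexpansive. Then $G$ is $L^p$-nonexpansive. If, moreover,
$\varepsilon>0$ and $\|Gx\|_2\leq\varepsilon\|x\|_2$ for every $x\in L^2$, then
\[
(\forall x\in L^2)\quad
\|Gx\|_p^p\leq C_p\,\varepsilon^{2\min\{1,p-1\}}\|x\|_p^p,
\]
where $C_p$ depends only on $p$.
\end{proposition}
\begin{proof}
For $x\in L^2$ and $s>0$, set $x_{[s]}=\max\{-s,\min\{x,s\}\}$ and
$x^{[s]}=x-x_{[s]}$. Using the intermediate point $y+(x-y)_{[s]}$, we find that
\[
\int(|Gx-Gy|-s)_+\,d\mu\leq\int(|x-y|-s)_+\,d\mu.
\]
Integration against $p(p-1)s^{p-2}\,ds$ gives the first assertion. The second
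is trivial for $p=2$. If $p>2$, we use $\|Gx-Gx^{[s]}\|_\infty\leq s$ to get
\[
\mu\{|Gx|>2s\}\leq\frac{\|Gx^{[s]}\|_2^2}{s^2}
\leq\frac{\varepsilon^2}{s^2}\int_{\{|x|>s\}}|x|^2\,d\mu.
\]
If $p<2$, we set $t=s/\varepsilon^2$ and get
\[
\mu\{|Gx|>2s\}\leq\frac{\|Gx-Gx_{[t]}\|_1}{s}+\frac{\|Gx_{[t]}\|_2^2}{s^2}
\leq\frac1s\int\min\Big\{|x|,\frac{|x|^2}{t}\Big\}\,d\mu.
\]
In both cases, we conclude by integrating against $s^{p-1}\,ds$.
\end{proof}

The third provides the weak estimate in a Hilbert space.

\begin{proposition}
\label{p:hilbert}
Let $T_1,\ldots,T_m$ be proximity operators on a real Hilbert space $\HH$, each
of which fixes $0$, and set $T=T_m\cdots T_1$. Then
\[
(\forall x\in\HH)(\forall l,n\in\NN)\quad
\|T^{n+l}x-T^nx\|^2\leq\frac{m^2l}{n+1}\|x\|^2.
\]
\end{proposition}
\begin{proof}
We can write $T_i=\prox_{\varphi_i}$ with $\varphi_i\geq\varphi_i(0)=0$. Fix
$y\in\HH$, and set $y_0=y$ and $y_i=T_iy_{i-1}$. Let $u\in\HH$. Since
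$a=u-T_iu\in\partial\varphi_i(T_iu)$,
\[
\|T_iu-y\|^2-\|u-y\|^2=2\scal{a}{y_i-T_iu}+2\scal{a}{y-y_i}-\|a\|^2
\leq 2\varphi_i(y_i)+\|y-y_i\|^2.
\]
Likewise, $y_{i-1}-y_i\in\partial\varphi_i(y_i)$ yields
\[
2\varphi_i(y_i)+\|y_{i-1}-y_i\|^2\leq\|y_{i-1}\|^2-\|y_i\|^2.
\]
Since $\|y-y_i\|^2\leq m\sum_{j=1}^m\|y_{j-1}-y_j\|^2$, these inequalities
imply
\[
(\forall u\in\HH)\quad
\|Tu-y\|^2\leq\|u-y\|^2+m^2\big(\|y\|^2-\|Ty\|^2\big).
\]
Iterating from $u=y$, we get $\|T^ly-y\|^2\leq m^2l(\|y\|^2-\|Ty\|^2)$. Now sum
over $y=x,Tx,\ldots,T^nx$.
\end{proof}

Our second main result requires no homogeneity, smoothness, order
preservation, or fixed point.

\begin{theorem}
\label{t:Lp}
Let $1<p<+\infty$ and let $m\geq 1$. There exists a constant $K_{p,m}$,
depending only on $p$ and $m$, with the following property. Let
$T_1,\ldots,T_m$ be $L^\infty$-nonexpansive proximity operators on $L^2$, and
let $(x_n)_{n\in\NN}$ be an orbit of $T=T_m\cdots T_1$ such that
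$x_1-x_0\in L^p$. Then
\[
(\forall n\geq 1)\quad
\|x_n-x_{n-1}\|_p\leq\frac{K_{p,m}}{n}\|x_n-x_0\|_p.
\]
\end{theorem}
\begin{proof}
For $y\in L^2$, set $W_y=T(y+\cdot)-Ty$. With $y_0=y$ and $y_i=T_iy_{i-1}$,
this operator is the composition of the operators $T_i(y_{i-1}+\cdot)-y_i$.
Each of them fixes $0$ and is a nonexpansive gradient of a convex function,
hence a proximity operator \cite[Theorem~2.1]{Baus10}. By
Propositions~\ref{p:dual} and \ref{p:hilbert}, for all integers $L,l\geq 1$,
the operator
\[
G=\tfrac12\big(W_y^{(L+1)l}-W_y^{Ll}\big)
\]
satisfies the assumptions of Proposition~\ref{p:interp} with
$\varepsilon=m/\sqrt L$. Thus there exists $L$, depending only on $p$ and $m$,
such that
\begin{equation}
\label{e:half}
(\forall x,y\in L^2)(\forall l\geq 1)\quad
\|W_y^{(L+1)l}x-W_y^{Ll}x\|_p\leq\tfrac12\|x\|_p.
\end{equation}
The operator $W_{x_0}$ fixes $0$ and is $L^p$-nonexpansive. Its restriction to
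$L^2\cap L^p$ therefore extends to a nonexpansive operator
$W\colon L^p\to L^p$. The translate of $W$ that fixes a given point $z$ is
$W+z-Wz$, and
\[
(\forall x,z\in L^2\cap L^p)\quad Wx+z-Wz=z+W_{x_0+z}(x-z).
\]
By \eqref{e:half}, $W$ satisfies the inequality of
Theorem~\ref{t:main}\ref{i:weak} with $\theta=1/2$ when $z$ and the initial
point lie in $L^2\cap L^p$. By density and continuity, it does so in general.
Hence $W$ is stably Ritt on $L^p$, with a constant that depends only on $p$ and
$m$. Finally, $(x_n-x_0)_{n\in\NN}$ is an orbit of the translate
$W+(x_1-x_0)$.
\end{proof}

The case $m=1$ yields the common extension of the estimates of Brezis and
Stein.

\begin{corollary}
\label{c:stein}
Let $1<p<+\infty$, and let $\varphi\in\Gamma_0(L^2)$ be such that
$\prox_{\lambda\varphi}$ is $L^\infty$-nonexpansive for every $\lambda>0$. Let
$u$ be a trajectory of $u'+\partial\varphi(u)\ni 0$, and let
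$c\in\partial\varphi(z)$. Then
\[
(\forall t>0)\quad
\|u'(t)\|_p\leq K_{p,1}\Big(\|c\|_p+\frac{2\|u(0)-z\|_p}{t}\Big).
\]
In particular, if $0$ minimizes $\varphi$, then
$\|u'(t)\|_p\leq 2K_{p,1}\|u(0)\|_p/t$.
\end{corollary}
\begin{proof}
Fix $t>0$. We may assume that $D=2\|u(0)-z\|_p+t\|c\|_p$ is finite. Let
$n\geq 1$, $\lambda=t/n$, and $x_k=\prox_{\lambda\varphi}^ku(0)$. Since
$z=\prox_{\lambda\varphi}(z+\lambda c)$ and $\prox_{\lambda\varphi}$ is
$L^p$-nonexpansive, we have $\|x_k-z\|_p\leq\|x_0-z\|_p+k\lambda\|c\|_p$. Hence
$\|x_k-x_0\|_p\leq D$ for $k\leq n$. For $s>0$ and
$l=\lfloor s/\lambda\rfloor$, Theorem~\ref{t:Lp} gives
$\|x_{n+l}-x_n\|_p\leq K_{p,1}Ds/t$. As $n\to+\infty$, $x_n\to u(t)$ and
$x_{n+l}\to u(t+s)$ in $L^2$. By Fatou's lemma, $\|\cdot\|_p$ is lower
semicontinuous on $L^2$, so that $\|u(t+s)-u(t)\|_p\leq K_{p,1}Ds/t$. Divide by
$s$ and let $s\downarrow 0$, using Theorem~\ref{t:brezis} and lower
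semicontinuity once more.
\end{proof}

\begin{remark}
We indicate the scope of these results.
\begin{itemize}
\item[(a)]
The assumption of Corollary~\ref{c:stein} holds for the nonlinear Dirichlet
forms of \cite{Beni91,Cipr03}. In the notation of the proof of
Proposition~\ref{p:interp}, it is enough that
\[
(\forall x,y\in L^2)(\forall s>0)\quad
\varphi\big(x-(x-y)^{[s]}\big)+\varphi\big(y+(x-y)^{[s]}\big)
\leq\varphi(x)+\varphi(y).
\]
Indeed, let $x=\prox_{\lambda\varphi}a$, $y=\prox_{\lambda\varphi}b$,
$s>\|a-b\|_\infty$, and $w=(x-y)^{[s]}$. The subgradient inequalities at $x$
and $y$ give $0\geq\scal{x-y-(a-b)}{w}\geq\|w\|_2^2$, whence
$\|x-y\|_\infty\leq s$. Typical examples are the functions in $\Gamma_0(L^2)$
of the form
\[
\varphi(x)=\int_\Omega\big(F(\omega,\nabla x(\omega))
+j(\omega,x(\omega))\big)\,d\omega,
\]
where $F(\omega,\cdot)$ and $j(\omega,\cdot)$ are convex, together with their
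discrete and nonlocal analogues. The constant is independent of $F$, $j$,
$\Omega$, and the dimension. For homogeneous operators of degree different
from $1$, such estimates follow from scaling \cite{Beni81,Beni91}.
\item[(b)]
The range of $p$ cannot be enlarged. The linear Ornstein-Uhlenbeck semigroup is
not analytic on $L^1$ \cite[Section~4.3]{Davi89}, and by duality the estimate
also fails for $p=+\infty$.
\item[(c)]
If $f$ is convex, $\nabla f$ is $\beta$-Lipschitz continuous, and
$0<\gamma\leq 1/\beta$, then $\Id-\gamma\nabla f$ is a proximity operator
\cite[Remark~2.2(c)]{Baus10}. Theorem~\ref{t:Lp} thus covers every periodic
succession of forward and backward steps of this kind that are
$L^\infty$-nonexpansive. For products of conditional expectations, which are
linear, see \cite{Cohe14,Dely99}. When $p=2$, the proof uses only
Proposition~\ref{p:hilbert} and Theorem~\ref{t:main}. It therefore applies to
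arbitrary proximity operators on a Hilbert space; compare the rate
$o(1/\sqrt n)$ for cyclic projections onto convex sets in
\cite[Theorem~3.2]{Reic23}.
\end{itemize}
\end{remark}

\begin{remark}
We do not know whether Theorem~\ref{t:main} remains true in every uniformly
convex space, or in every Banach space, as is the case for linear operators.
Also, since Proposition~\ref{p:decay} is proved by contradiction, our constants
are not explicit. In particular, the growth of $K_{p,1}$ as $p$ approaches $1$
or $+\infty$ remains to be determined.
\end{remark}

\end{document}
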